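\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Lnorm}[1]{\left\Vert #1\right\Vert_{L^2(\mu_0)}}
\newcommand{\post}[1]{\EE_0\Pi\left[#1\,\middle|\,\Xbb^n\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\title{Sharp smoothness thresholds for passing from empirical to $L^2$ posterior contraction in random design regression}
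\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random design regression with normal errors, the testing approach gives posterior contraction in the empirical norm. For unbounded priors, passing to the integrated $L^2$ norm has traditionally required smoothness $s>d/2$. Rosa recently removed this restriction for Gaussian processes of Sobolev type and for priors with a uniformly small high frequency part, and asked how far the latter condition can be relaxed. For localised bases, such as wavelets and the trigonometric system, we show that the high frequency part only has to be bounded under the posterior. For wavelets, no bound tending to infinity suffices. We then find the exact smoothness thresholds for $s$-regular series priors on the torus with sub-Gaussian, possibly dependent coefficients. We assume a design density bounded above and below, a bounded $s$-Sobolev truth and the usual prior mass condition. The rate $n^{-s/(2s+d)}$ passes from the empirical to the integrated norm for all such priors if and only if $s>(\sqrt5-1)d/4$ in a wavelet basis, and if and only if $s>d/2$ in the trigonometric basis. For $s\le(\sqrt2-1)d/2$ and $s<d/2$ respectively, the posterior can diverge in $L^2$. Between the two wavelet thresholds we obtain the worst-case rate up to constants. The counterexamples do not depend on the sample size, fail at every truth in the class, and have exactly standard normal coefficients that are $m$-wise independent, for any prescribed $m$.
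\end{abstract}

\tableofcontents

\section{Introduction}

Our setting is regression with random covariates and normal errors.

\begin{model}\label{model}
\[
y_i=f_0(x_i)+\xi_i,\quad i=1,\dots,n,
\]
where the $x_i$ have law $\mu_0$ on a compact metric space $(\XX,\rho)$, the $\xi_i$ have law $\NN(0,1)$, all these variables are independent, and $f_0$ is bounded and measurable.
\end{model}

A prior is a Borel probability measure $\Pi$ on $\mathcal C(\XX)$. The posterior given $\Xbb^n=(x_i,y_i)_{i\le n}$ is
\[
\Pi[df|\Xbb^n]\propto\exp\Big(-\frac12\sum_{i=1}^n(y_i-f(x_i))^2\Big)\Pi[df].
\]
Let $\eps_n\to0$ with $n\eps_n^2\to\infty$. The testing approach of \cite{GGV00,GV07} starts from two conditions, required for large $n$. The first is the Kullback--Leibler prior mass condition, which in Model \ref{model} reads: for some $C>0$,
\begin{equation}\label{PM}\tag{PM}
\Pi\Big[\int(f-f_0)^2d\mu_0\le C\eps_n^2,\ \int(f-f_0)^4d\mu_0\le C\eps_n^2\Big]\ge e^{-Cn\eps_n^2}.
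\end{equation}
The second is a sieve entropy condition, which we take in a strong form: for every $A>0$ there are $C>0$ and sets $\FF_n$ with
\begin{equation}\label{SE}\tag{SE}
\Pi[\FF_n^c]\le Ce^{-An\eps_n^2},\qquad \ln \mathrm N(C\eps_n,\FF_n,\norm{\cdot}_\infty)\le Cn\eps_n^2,
\end{equation}
where $\mathrm N$ denotes the covering number. Together they give contraction in the empirical norm $\norm h_n^2=n^{-1}\sum_{i\le n}h(x_i)^2$:
\begin{equation}\label{EC}\tag{EC}
\post{\norm{f-f_0}_n>M\eps_n}\to0\quad\text{for some }M>0.
\end{equation}
When \eqref{EC} holds with $\Lnorm\cdot$ in place of $\norm\cdot_n$, we call $\eps_n$ an \emph{$L^2(\mu_0)$ contraction rate}.

Several routes lead to such rates. One may bound the prior or clip the posterior \cite{Hua04,YD16}. One may use Bernstein's inequality with a bound on the supremum norm, as in \cite{VZ11} for Gaussian processes and \cite{XJX19} for series priors; see also \cite{PBC15} for the $L^1$ norm. The second route needs $s>d/2$, where $s$ is the smoothness and $d$ the dimension. The closest work to ours is that of Rosa \cite{Ros25}, who reaches every $s>0$ in two situations. For Gaussian processes with an RKHS of Sobolev type he uses conjugacy. For series priors he proves a reduction to \eqref{EC}. Write $V_J=\operatorname{span}(u_1,\dots,u_J)$ and $\Ecal_J(f)_\infty=\inf_{g\in V_J}\norm{f-g}_\infty$. For the usual bases, \cite[Theorem 3]{Ros25} deduces $L^2(\mu_0)$ contraction from \eqref{EC} if $\Ecal_{J_n}(f_0)_\infty\lesssim\eps_n$ and
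\begin{equation}\label{eq:rosa}
\post{\Ecal_{J_n}(f)_\infty>M\eps_n}\to0,
\end{equation}
where $J_n$ is at most a small multiple of $n/\ln n$. For an untruncated Gaussian Fourier series on the circle, he obtains \eqref{eq:rosa} from prior tail bounds only when $s>1/2$, and he asks for ways to relax it \cite[Sections 3.1 and 4]{Ros25}. This leaves open whether a smoothness restriction is ever needed for priors that resemble the Gaussian one but are not conjugate.

We first show that, for localised bases, $M\eps_n$ in \eqref{eq:rosa} may be replaced by any constant, with no further assumption on the prior. Under \eqref{PM}, a bound $R_n\to\infty$ costs at most a factor $R_n$ in the rate. A wavelet example attains this cost.

Our main results concern the priors
\begin{equation}\label{eq:series}
f=\sum_{j\ge1}j^{-1/2-s/d}Z_ju_j
\end{equation}
on the torus $\TT^d$. We take a design density bounded above and below, a bounded $f_0\in H^s$, and $\eps_n=n^{-s/(2s+d)}$. If the $Z_j$ are independent standard normal, then $M_n\eps_n$ is an $L^2(\mu_0)$ contraction rate for every $M_n\to\infty$ and every $s>0$ \cite[Corollary 1.2]{Ros25}. Suppose instead that the $Z_j$ are uniformly sub-Gaussian with arbitrary dependence, and that \eqref{PM} and \eqref{EC} hold. We obtain the following picture.

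\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Basis & Every prior keeps the rate $\eps_n$ & Some prior loses it & Some posterior diverges in $L^2$\\\hline
Wavelets & $s>\frac{\sqrt5-1}4d$ & $s\le\frac{\sqrt5-1}4d$ & $s\le\frac{\sqrt2-1}2d$\\
Trigonometric & $s>d/2$ & $s\le d/2$ & $s<d/2$
\end{tabular}
\end{center}

The priors in the last two columns satisfy \eqref{SE} and are arbitrarily close to the Gaussian prior in total variation. For any prescribed $m$, they can be chosen so that any $m$ of the $Z_j$ are independent standard normal. For $m\ge2$ they therefore have the mean and the covariance kernel of the Gaussian prior. The Gaussian theorem of \cite{Ros25} thus cannot be recovered from the testing conditions and finitely many orders of marginals.

The proofs borrow several ideas. Adding observations and using exchangeability is the classical leave-one-out device (see \cite{MR22} for ridge regression), and our use of high moments resembles \cite{Dwo15}. The sampling inequality follows the oscillation method of \cite{FG92}. Bumps placed in the holes of a random design are standard in sampling theory \cite{KNS22}. Misleading a posterior by a mixture of specially built components is in the tradition of \cite{BSW99}. Turning almost $m$-wise independence into exact $m$-wise independence is known on the discrete cube \cite{AGM03,OZ18}.

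Section \ref{sec:reduction} contains the general reduction and its optimality. Section \ref{sec:series} gives a general construction of priors and applies it to the two bases. Section \ref{sec:discussion} discusses the scope of the results. The longer proofs are in the Appendix.

\medskip
\noindent\textbf{Notations:} Throughout, $h=f-f_0$, and $\norm\cdot_\infty$ is the supremum over all of $\XX$. Sets $B_n$ are \emph{negligible} if $\EE_0\Pi[B_n|\Xbb^n]\to0$. \emph{With high probability} means with probability tending to one. The positive constants $c,C$ may change from line to line. They, and the constants implied by $\lesssim$ and $\asymp$, never depend on the sample size.

\section{Reduction to the empirical norm}\label{sec:reduction}

\subsection{General theorem}

We consider continuous functions $(u_j)_{j\ge1}$ whose spans are reproduced by localised kernels.

\begin{assumption}\label{ass:loc}
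There are $c,C,d,\alpha>0$ such that $cr^d\le\mu_0(B(x,r))\le Cr^d$ for $x\in\XX$ and $0<r\le1$, and such that the following holds. For every $J\ge1$ there is a bounded measurable kernel $K_J$ with $g(x)=\int K_J(x,y)g(y)\mu_0(dy)$ for all $g\in V_J$ and $x\in\XX$, and
\[
|K_J(x,y)-K_J(x',y)|\le \frac{CJ\,(J^{1/d}\rho(x,x'))^\alpha}{(1+J^{1/d}\rho(x,y))^{d+1}}\qquad\text{whenever }\rho(x,x')\le cJ^{-1/d}.
\]
\end{assumption}

\begin{theorem}\label{thm:reduction}
Under Assumption \ref{ass:loc} there is $c_0>0$ with the following property. Let $1\le J_n\le c_0n/\ln n$, $R_n\ge1$ and $n\eps_n^2\to\infty$. Suppose that the prior, which may depend on $n$, satisfies \eqref{EC} and
\begin{equation}\label{eq:new}
\post{\Ecal_{J_n}(f)_\infty>R_n}\to0.
\end{equation}
\begin{enumerate}
\item If $(R_n)$ is bounded, then $\eps_n$ is an $L^2(\mu_0)$ contraction rate.
\item If \eqref{PM} holds, then $R_n\eps_n$ is an $L^2(\mu_0)$ contraction rate.
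\end{enumerate}
\end{theorem}

The first statement needs no prior mass, entropy or smoothness condition. The proof treats moderate and large values of $|h|$ separately. Moderate values are controlled by an inequality that holds for every prior and every $\mu_0$.

\begin{proposition}\label{prop:leaveout}
For every prior, every $n\ge1$ and all $t,\eps>0$,
\[
\post{\norm h_n\le\eps,\ \int h^2\ind{|h|\le t}d\mu_0>4e^{(1+t^2)/2}\eps^2}\le2^{-\lfloor n\eps^2/t^2\rfloor}.
\]
\end{proposition}
\begin{proof}
Put $k=\lfloor n\eps^2/t^2\rfloor$, which we may assume positive. Let $\ell_f=h^2\ind{|h|\le t}$ and $\lambda=e^{-(1+t^2)/2}$. Draw $k$ further observations, keep the same prior, and set
\[
I=\EE_0\int\ind{\norm h_n\le\eps}\prod_{i=n+1}^{n+k}\ell_f(x_i)\,\Pi[df|\Xbb^{n+k}].
\]
The normalising constant in the update from $\Xbb^n$ to $\Xbb^{n+k}$ is at most one, so
\[
\Pi[df|\Xbb^{n+k}]\ge\prod_{i=n+1}^{n+k}e^{-(\xi_i-h(x_i))^2/2}\,\Pi[df|\Xbb^n].
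\]
By Jensen's inequality, $\EE e^{-(\xi_i-u)^2/2}\ge\lambda$ for $|u|\le t$. Integrating out the new observations gives
\[
I\ge\EE_0\int\ind{\norm h_n\le\eps}\Big(\lambda\int\ell_f\,d\mu_0\Big)^k\Pi[df|\Xbb^n].
\]
For an upper bound, note that $\norm h_n\le\eps$ implies $S_f:=\sum_{i\le n+k}\ell_f(x_i)\le2n\eps^2$. Replace the indicator in $I$ by that of the latter event. Both $S_f$ and $\Pi[\cdot|\Xbb^{n+k}]$ are symmetric in the $n+k$ observations. We may therefore average the product over all ordered $k$-tuples of distinct indices. There are at least $n^k$ such tuples, and the sum of their products is at most $S_f^k$. Hence $I\le(2\eps^2)^k$, and Markov's inequality concludes.
\end{proof}

Large values are controlled by a sampling inequality, proved in Section \ref{app:reduction}.

\begin{lemma}\label{lem:sampling}
Under Assumption \ref{ass:loc} there are $c_0,C>0$ such that, for each $1\le J\le c_0n/\ln n$, the following holds with probability at least $1-C/n$. Every bounded measurable function $F$ satisfies
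\[
\Lnorm{\big(|F|-3\Ecal_J(F)_\infty\big)_+}\le\sqrt8\norm F_n.
\]
In particular $\Lnorm g\le\sqrt8\norm g_n$ for all $g\in V_J$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Put $R=(1+\norm{f_0}_\infty)R_n$. By \eqref{EC}, \eqref{eq:new} and Lemma \ref{lem:sampling}, outside negligible sets we have
\[
\norm h_n\le M\eps_n\quad\text{and}\quad\Lnorm{(|h|-3R)_+}\le\sqrt8M\eps_n.
\]
In the first case, fix a constant $t\ge6R$. Then $|h|\le|h|\ind{|h|\le t}+2(|h|-3R)_+$, and Proposition \ref{prop:leaveout} with $\eps=M\eps_n$ bounds the first term.

In the second case, use $|h|\le3R(|h|\wedge1)+(|h|-3R)_+$ and argue as in \cite{VZ11}. Let $M'\ge2M^2$ and fix $f$ with $\int(h^2\wedge1)d\mu_0>M'\eps_n^2$. Chernoff's bound for the variables $h(x_i)^2\wedge1$ gives $\Pro_0(\norm h_n\le M\eps_n)\le e^{-M'n\eps_n^2/8}$. By Fubini's theorem, the set of such $f$ with $\norm h_n\le M\eps_n$ has expected prior mass at most $e^{-M'n\eps_n^2/8}$. For large $M'$ it is negligible by Lemma \ref{lem:standard}(b) below.
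\end{proof}

\subsection{Examples and optimality}\label{sec:torus}

From now on, except in Lemmas \ref{lem:sampling} and \ref{lem:standard}, $\XX=\TT^d$ and $\mu_0$ has a Lebesgue density $p_0$ with $0<p_-\le p_0\le p_+<\infty$. We write $\norm\cdot_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, so that $\norm\cdot_2\asymp\Lnorm\cdot$. We fix $s>0$ and put
\[
\eps_n=n^{-\frac s{2s+d}},\qquad D_n=n\eps_n^2=\eps_n^{-d/s},\qquad\sigma_j=j^{-1/2-s/d}.
\]
The orthonormal basis $(u_j)$ is one of the following; see \cite[Chapter 4]{GN16}.
\begin{enumerate}
\item \emph{Wavelets.} These are periodised tensor Daubechies wavelets of regularity greater than $1\vee(s+d/2)$. Here $u_1=1$, and level $l\ge0$ consists of the indices $2^{ld}<j\le2^{(l+1)d}$. A wavelet of level $l$ is supported in a cube of side $C2^{-l}$. The sum of the $|u_j|$ over level $l$ is at most $C2^{ld/2}$.
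\item \emph{The real trigonometric basis}, ordered by increasing length of the frequency. For $j\ge2$ this length is of order $j^{1/d}$.
\end{enumerate}
Let $P_J$ be the orthogonal projection on $V_J$, with $P_0=0$. For $0<\beta\le s+d/2$, the formula $\norm f_{H^\beta}^2=\sum_jj^{2\beta/d}\langle f,u_j\rangle^2$ defines an equivalent norm on the Sobolev space $H^\beta(\TT^d)$. We write $H^s_b$ for the set of bounded functions in $H^s$.

In both cases there are operators $S_J$, uniformly bounded for $\norm\cdot_\infty$, such that
\begin{equation}\label{eq:SJ}
S_Ju_j=\lambda_{J,j}u_j,\qquad 0\le\lambda_{J,j}\le1,\qquad\lambda_{J,j}=1\ \ (j\le J),\qquad\lambda_{J,j}=0\ \ (j>CJ).
\end{equation}
For wavelets, take $P_{2^{ld}}$ with $l$ minimal such that $2^{ld}\ge J$. For the trigonometric basis, take a smooth even frequency cutoff at scale $J^{1/d}$. The gradient of the kernel of $S_J$ is at most $CJ^{1+1/d}(1+J^{1/d}\rho(x,y))^{-d-1}$, by compact support in the first case and Poisson summation in the second. Dividing this kernel by $p_0(y)$ verifies Assumption \ref{ass:loc} with $\alpha=1$.

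\begin{theorem}\label{thm:optimal}
Take the wavelet basis and $s>d/2$. Let $R_n\ge1$ be non-decreasing and unbounded, with $R_n\eps_n$ non-increasing. There is a prior, independent of $n$, such that for every $f_0\in H^s_b$ the conditions \eqref{PM}, \eqref{SE} and \eqref{EC} hold and, for some $c,C>0$,
\begin{gather*}
\post{\Ecal_{\lfloor c_0n/\ln n\rfloor}(f)_\infty>CR_n}\to0,\qquad
\post{\Ecal_{\lceil Cn/\ln n\rceil}(f)_\infty>\eps_n}\to0,\\
\post{\Lnorm{f-f_0}\le cR_n\eps_n}\to0.
\end{gather*}
\end{theorem}

The proof is in Section \ref{app:series}. It shows that the factor $R_n$ in Theorem \ref{thm:reduction} is attained. It also shows that no sequence $1\le R'_n\to\infty$ is allowed in the first part of Theorem \ref{thm:reduction}: apply it to $R_n=\inf_k\sqrt{R'_k}\max(1,\eps_k/\eps_n)$, which is $o(R'_n)$. Finally, with $f_0=0$, the second limit shows that the restriction on $J_n$ can be improved only by a constant factor, both in Theorem \ref{thm:reduction} and in \cite[Theorem 3]{Ros25}.

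\section{Random series priors with dependent coefficients}\label{sec:series}

Write $Z_j(f)=\langle f,u_j\rangle/\sigma_j$. Let $\Pi_0$ be the law of \eqref{eq:series} with independent standard normal $Z_j$.

\begin{definition}
A prior $\Pi$ is a \emph{sub-Gaussian series prior} if $\sup_j\int e^{Z_j^2/v}d\Pi\le2$ for some $v>0$. It is \emph{$m$-wise Gaussian} if any $m$ distinct coefficients $Z_j$ are independent standard normal under $\Pi$.
\end{definition}

For $m\ge1$ the second property implies the first. For $m=0$ it imposes nothing.

\subsection{General construction}

The counterexamples are built from small sets of large functions, one of which is almost invisible on the design.

\begin{definition}
Let $a>0$. A \emph{hidden family} with budget $a$ and size $(\varrho_N)$ is a sequence of finite non-empty sets $\Phi_N\subset V_{N^\kappa}$, where $\kappa\ge1$ is a fixed integer and $N$ runs over all large powers of two, such that:
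\begin{enumerate}
\item[(H1)] $\ln\#\Phi_N\le aD_N$;
\item[(H2)] with probability tending to one as $N\to\infty$, some $\phi\in\Phi_N$ satisfies $\max_{i\le N}|\phi(x_i)|\le1/N$;
\item[(H3)] there are integers $L_N\ge0$ with $\norm{\phi-P_{L_N}\phi}_2\ge\varrho_N>0$ for all $\phi\in\Phi_N$, and $\eps_N+(1+L_N)^{-s/d}=o(\varrho_N)$.
\end{enumerate}
The family is \emph{flat} if moreover $Z_j(\phi)^2\le aD_N$ for all $j$ and all $\phi\in\Phi_N$.
\end{definition}

\begin{theorem}\label{thm:construction}
Take either basis and an integer $m\ge0$. There is $a>0$, depending only on $m,s,d,p_-$ and the basis, with the following property. Consider a hidden family with budget $a$, flat if $m\ge1$, and let $\eta>0$. Then there is an $m$-wise Gaussian prior $\Pi$, equivalent to $\Pi_0$ and within total variation distance $\eta$ of it, such that for every $f_0\in H_b^s$:
\begin{enumerate}
\item \eqref{PM}, \eqref{SE} and \eqref{EC} hold;
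\item for some $C$ and every sufficiently large fixed $N_1$,
\[
\post{\norm{f-f_0}_2<\tfrac14\min_{N_1\le N\le Cn}\varrho_N}\to0.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:series}. Multiplying the first $N^\kappa$ coefficients of $\Pi_0$ by a small constant increases the marginal likelihood by a factor $e^{cD_n}$ when $n\asymp N$, at every $f_0\in H^s_b$. Part of this gain pays for adding a random element of $\Phi_N$, because one such element barely changes the likelihood. Another part allows the resulting component to have an exponentially small weight. By flatness, its effect on the $m$-dimensional marginals is then small enough to be cancelled exactly.

\subsection{Wavelet series}

Define
\[
s_1=\frac{\sqrt2-1}2\,d,\qquad s_2=\frac{\sqrt5-1}4\,d,\qquad
r_n=\eps_n\max\Big\{1,\ \sqrt n\,\eps_n\Big(\frac{\ln n}n\Big)^{s/d}\Big\}.
\]
The exponent of $n$ in the second term of the maximum is $(d^2-2sd-4s^2)/(2d(2s+d))$. Hence $r_n\asymp\eps_n$ if and only if $s>s_2$. For $s\le s_2$ and large $n$,
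\[
r_n=n^{\frac{d^2-4sd-4s^2}{2d(2s+d)}}(\ln n)^{s/d},
\]
which tends to zero if $s>s_1$ and to infinity if $s\le s_1$.

\begin{theorem}\label{thm:wavelet}
Take the wavelet basis.
\begin{enumerate}
\item Let $s>0$. If a sub-Gaussian series prior satisfies \eqref{PM} and \eqref{EC} at $f_0\in H^s_b$, then $r_n$ is an $L^2(\mu_0)$ contraction rate. In particular, $\eps_n$ is one when $s>s_2$.
\item Let $s\le s_2$, $m\ge1$ and $\eta>0$. There is an $m$-wise Gaussian prior, independent of $n$, equivalent to $\Pi_0$ and within total variation distance $\eta$ of it, with the following properties at every $f_0\in H^s_b$. It satisfies \eqref{PM}, \eqref{SE} and \eqref{EC}, and
\begin{align*}
\post{\Lnorm{f-f_0}\le cr_n}&\to0\quad\text{for some }c>0,&&\text{if }s_1<s\le s_2,\\
\post{\Lnorm{f-f_0}\le M}&\to0\quad\text{for every }M>0,&&\text{if }s\le s_1.
\end{align*}
\end{enumerate}
\end{theorem}

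The hidden functions are sums of about $D_n/\ln n$ wavelets placed in holes of the design, each hole of volume about $\ln n/n$. Their supports have total volume of order $\eps_n^2$. Flatness allows a height of order $\sqrt{D_n}(\ln n/n)^{s/d}$, and $s_2$ is the largest smoothness at which this height is unbounded.

\begin{remark}
The first part does not require the prior to be defined through wavelets. Let $s<1$. Suppose that $\int f$ is sub-Gaussian and that the sub-Gaussian norm of $f(x)-f(y)$ is at most $C\rho(x,y)^s$. Wavelets have mean zero and small support, so Minkowski's inequality shows that $\Pi$ is a sub-Gaussian series prior. This covers the Gaussian Fourier series of \cite[Section 3.1]{Ros25}. For that example, the range reached without conjugacy extends from $s>1/2$ to $s>(\sqrt5-1)/4$.
\end{remark}

\subsection{Trigonometric series}

In the trigonometric basis, many moderate coefficients can add up at a single point. The classical threshold is then the correct one.

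\begin{theorem}\label{thm:trig}
Take the trigonometric basis.
\begin{enumerate}
\item Let $s>d/2$. If a sub-Gaussian series prior satisfies \eqref{PM} and \eqref{EC} at $f_0\in H_b^s$, then $\eps_n$ is an $L^2(\mu_0)$ contraction rate.
\item Let $s\le d/2$, $m\ge1$ and $\eta>0$. There is an $m$-wise Gaussian prior, independent of $n$, equivalent to $\Pi_0$ and within total variation distance $\eta$ of it, with the following properties at every $f_0\in H^s_b$. It satisfies \eqref{PM}, \eqref{SE} and \eqref{EC}, and
\begin{align*}
\post{\Lnorm{f-f_0}\le c\,\eps_n\sqrt{\ln n}}&\to0\quad\text{for some }c>0,&&\text{if }s=d/2,\\
\post{\Lnorm{f-f_0}\le M}&\to0\quad\text{for every }M>0,&&\text{if }s<d/2.
\end{align*}
\end{enumerate}
\end{theorem}

The worst case thus jumps from the minimax rate to divergence as $s$ crosses $d/2$. For $s<d/2$ the hidden function is one tall bump, with a very narrow notch cut out at each design point that it covers. Theorems \ref{thm:wavelet} and \ref{thm:trig} are proved in Section \ref{app:series}.

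\section{Discussion}\label{sec:discussion}

The reduction of \cite{Ros25} remains valid for localised bases under a much weaker tail condition, and the new condition is sharp for wavelets. A smoothness restriction nevertheless returns when the independence of the Gaussian coefficients is weakened to $m$-wise independence. Its location depends on the basis.

The counterexamples are adversarial. They depend on the design only through $p_-$ and $p_+$, but they are not priors used in practice: they limit what a general theorem can assert. In the divergent regimes we do not determine the speed of divergence. For the trigonometric basis at $s=d/2$ we prove a loss without determining its worst-case size. Finally, \cite[Theorem 3]{Ros25} needs only a well conditioned Gram matrix and a bound on $\sup_x\sum_{j\le J}u_j(x)^2$, whereas Theorem \ref{thm:reduction} uses localisation. We make no claim for bases without it.

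\begin{thebibliography}{Dwo+15}
\bibitem[AGM03]{AGM03} N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.} 88 (2003).
\bibitem[BSW99]{BSW99} A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27 (1999).
\bibitem[Dwo+15]{Dwo15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC} (2015).
\bibitem[ET96]{ET96} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem[FG92]{FG92} H. G. Feichtinger and K. Gr\"ochenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. \emph{SIAM J. Math. Anal.} 23 (1992).
\bibitem[GGV00]{GGV00} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28 (2000).
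\bibitem[GN16]{GN16} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\bibitem[GV07]{GV07} S. Ghosal and A. W. van der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35 (2007).
\bibitem[GV17]{GV17} S. Ghosal and A. W. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem[Hua04]{Hua04} T.-M. Huang. Convergence rates for posterior distributions and adaptive estimation. \emph{Ann. Statist.} 32 (2004).
\bibitem[KNS22]{KNS22} D. Krieg, E. Novak and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. \emph{Math. Comp.} 91 (2022).
\bibitem[LL99]{LL99} W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27 (1999).
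\bibitem[MR22]{MR22} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360 (2022).
\bibitem[OZ18]{OZ18} R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. \emph{APPROX/RANDOM} (2018). arXiv:1806.03569.
\bibitem[PBC15]{PBC15} D. Pati, A. Bhattacharya and G. Cheng. Optimal Bayesian estimation in random covariate design with a rescaled Gaussian process prior. \emph{J. Mach. Learn. Res.} 16 (2015).
\bibitem[Ros25]{Ros25} P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503 (2025).
\bibitem[VZ08]{VZ08} A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36 (2008).
\bibitem[VZ11]{VZ11} A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12 (2011).
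\bibitem[XJX19]{XJX19} F. Xie, W. Jin and Y. Xu. Rates of contraction with respect to $L_2$-distance for Bayesian nonparametric regression. \emph{Electron. J. Stat.} 13 (2019). arXiv:1712.05731.
\bibitem[YD16]{YD16} Y. Yang and D. B. Dunson. Bayesian manifold regression. \emph{Ann. Statist.} 44 (2016).
\end{thebibliography}

\section{Appendix}

\subsection{Some standard facts}

Let $\Lambda_n(f)=\exp\sum_{i\le n}\big(\xi_ih(x_i)-h(x_i)^2/2\big)$ be the likelihood ratio, so that $\Pi[df|\Xbb^n]\propto\Lambda_n(f)\Pi[df]$. Given the design, $\Lambda_n(f)$ has mean one. The next lemma collects the arguments of \cite{GGV00,GV07} in the form that we need.

\begin{lemma}\label{lem:standard}
Assume $n\eps_n^2\to\infty$ and $n\zeta_n^2\to\infty$.
\begin{enumerate}
\item[(a)] Let $\gamma_n$ be probability measures and $U_n\subset\{\int h^2d\mu_0\le\zeta_n^2,\ \int h^4d\mu_0\le C\zeta_n^2\}$ be sets, all non-random. With high probability, $\int_{U_n}\Lambda_nd\gamma_n\ge\gamma_n[U_n]e^{-n\zeta_n^2}$.
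\item[(b)] Under \eqref{PM} there is $A>0$ such that sets $B_n$, possibly depending on the design, are negligible whenever $\EE_0\Pi[B_n]\lesssim e^{-An\eps_n^2}$.
\item[(c)] \eqref{PM} and \eqref{SE} imply \eqref{EC}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bar\gamma_n$ be $\gamma_n$ conditioned on $U_n$. By Jensen's inequality, $\ln\int\Lambda_nd\bar\gamma_n\ge\int\ln\Lambda_nd\bar\gamma_n$. The right side is an i.i.d.\ sum with mean at least $-n\zeta_n^2/2$ and variance at most $(1+C/4)n\zeta_n^2$. Apply Chebyshev's inequality.

(b) By (a), $\int\Lambda_nd\Pi\ge e^{-(A-1)n\eps_n^2}$ with high probability for some $A$. Also $\EE_0\int_{B_n}\Lambda_nd\Pi=\EE_0\Pi[B_n]$.

(c) By (b) we may choose $\FF_n$ with negligible complement. Cover it by at most $e^{Cn\eps_n^2}$ uniform balls of radius $C\eps_n$, take $M\ge8C$ and condition on the design. In each ball meeting $\{\norm h_n>M\eps_n\}$, pick a point $f_1$ of that set. The likelihood ratio test of $f_0$ against $f_1$ has error probability at most $e^{-M^2n\eps_n^2/32}$, both at $f_0$ and throughout the ball. For large $M$, the maximum of these tests and the lower bound on $\int\Lambda_nd\Pi$ give \eqref{EC}.
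\end{proof}

We also use classical facts on Gaussian measures \cite[Chapter 11]{GV17}. The series defining $W\sim\Pi_0$ converges uniformly almost surely, and its RKHS is $\Hbb=H^{s+d/2}$. The unit ball $\Hbb_1$ satisfies $\ln\mathrm N(\delta,\Hbb_1,\norm\cdot_\infty)\lesssim\delta^{-2d/(2s+d)}$ \cite[Chapter 3]{ET96}. By \cite[Theorem 1.2]{LL99}, an entropy bound of order $\delta^{-\beta}$ with $\beta<2$ bounds the small ball exponent by a multiple of $\delta^{-2\beta/(2-\beta)}$. Hence
\begin{equation}\label{eq:smallball}
\Pi_0[\norm f_\infty\le\delta]\ge\exp(-C_0\delta^{-d/s}),\qquad0<\delta\le1.
\end{equation}
Let $A>0$. As in \cite[Theorem 2.1]{VZ08}, Borell's inequality shows that for large $M$ the closed symmetric convex sets $\mathcal B_n=M\sqrt{D_n}\,\Hbb_1+\{\norm f_\infty\le\eps_n\}$ satisfy
\begin{equation}\label{eq:borell}
\Pi_0[\mathcal B_n^c]\le e^{-AD_n},\qquad\ln\mathrm N(2\eps_n,\mathcal B_n,\norm\cdot_\infty)\lesssim D_n.
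\end{equation}

\begin{lemma}\label{lem:holes}
Put $\theta=s/(2p_+(2s+d))$. Consider at least $cN/\ln N$ fixed disjoint subsets of $\TT^d$, each of volume at most $\theta\ln N/N$. With high probability, at least $D_N$ of them contain none of $x_1,\dots,x_N$.
\end{lemma}
\begin{proof}
For large $N$, each set is empty with probability at least $N^{-2p_+\theta}=\eps_N$. The mean number of empty sets is thus at least $cN\eps_N/\ln N$, and $D_N$ is of smaller order. The events that two given sets are empty are negatively correlated, since $1-p-q\le(1-p)(1-q)$. The variance is therefore at most the mean, and Chebyshev's inequality applies.
\end{proof}

\subsection{Proof of the sampling inequality}\label{app:reduction}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
For a small constant $\gamma>0$, and with $C$ from Assumption \ref{ass:loc}, define the positive operator
\[
Tg(x)=C(2\gamma)^\alpha J\int(1+J^{1/d}\rho(x,y))^{-d-1}g(y)\mu_0(dy).
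\]
Summing over dyadic annuli gives $T1\lesssim\gamma^\alpha$, uniformly in $x$ and $J$. Fix $\gamma\le\min(1,c/2)$ such that $T1\le1/2$. The kernel is symmetric, so by Schur's test $T$ has norm at most $1/2$ on $L^2(\mu_0)$.

Partition $\XX$ into the Voronoi cells of a maximal $\gamma J^{-1/d}$-separated set. Each cell $Q$ has diameter at most $2\gamma J^{-1/d}$ and $\mu_0(Q)\gtrsim1/J$, so there are $O(J)$ cells. By Chernoff's bound, $Q$ contains fewer than $n\mu_0(Q)/2$ design points with probability at most $e^{-n\mu_0(Q)/8}$. This is at most $n^{-2}$ if $c_0$ is small. We work on the event that no cell does so.

Let $q(x)$ be the minimum of $|F(x_i)|$ over the design points in the cell of $x$. Then $\Lnorm q^2\le2\norm F_n^2$. Take $R>\Ecal_J(F)_\infty$ and $g\in V_J$ with $\norm{F-g}_\infty\le R$. Assumption \ref{ass:loc} gives $|g(x)-g(x')|\le T|g|(x)$ for $x'$ in the cell of $x$. Therefore
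\[
|g|\le q+R+T|g|.
\]
Put $\bar g=(|g|-2R)_+$. Since $T|g|\le T\bar g+R$, we get $\bar g\le q+T\bar g$, and so $\Lnorm{\bar g}\le2\Lnorm q\le\sqrt8\norm F_n$. Finally $(|F|-3R)_+\le\bar g$, and we let $R$ decrease to $\Ecal_J(F)_\infty$.
\end{proof}

\subsection{Proofs of Section \ref{sec:series} and of Theorem \ref{thm:optimal}}\label{app:series}

We first bound the marginal likelihood of $\Pi_0$ from above.

\begin{lemma}\label{lem:upper}
There is $c_1>0$, depending only on $s,d,p_-$, such that for every $f_0$, with high probability, $\int\Lambda_nd\Pi_0\le e^{-c_1D_n}$.
\end{lemma}
\begin{proof}
Let $J=\lfloor(np_-/8)^{d/(2s+d)}\rfloor\asymp D_n$ and $U=(u_j(x_i))_{i\le n,j\le J}$. By Lemma \ref{lem:sampling}, $U^TU\succeq(np_-/8)I_J$ with high probability. Fix such a design. The covariance matrix $\Gamma$ of $(W(x_i))_{i\le n}$ satisfies $\Gamma\succeq\sigma_J^2UU^T$, and $\sigma_J^2np_-/8\ge1$. Hence at least $J$ of its eigenvalues $\lambda_i$ are at least $1$.

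The quantity $\int\Lambda_nd\Pi_0$ is the density ratio of $\NN(0,I+\Gamma)$ to $\NN((f_0(x_i))_i,I)$, evaluated at $(y_i)_i$. The conditional mean of its square root is the Hellinger affinity of these laws. This affinity is largest when the means agree, so it is at most
\[
\frac{\det(I+\Gamma)^{1/4}}{\det(I+\Gamma/2)^{1/2}}=\prod_i\Big(\frac{1+\lambda_i}{(1+\lambda_i/2)^2}\Big)^{1/4}\le(8/9)^{J/4}.
\]
By Markov's inequality, $\int\Lambda_nd\Pi_0>(8/9)^{J/4}$ has conditional probability at most $(8/9)^{J/8}$.
\end{proof}

For $0<\tau\le1$ and an integer $\kappa\ge1$, let $\gamma_N$ be the law of
\[
W_N=\tau P_{N^\kappa}W+(W-P_{N^\kappa}W).
\]

\begin{lemma}\label{lem:lower}
Fix $f_0\in H^s_b$ and $\delta,\tau\in(0,1]$. There is $K>0$ such that the sets $U_n=\{\Lnorm h\le2\delta\eps_n,\ \norm h_\infty\le K\}$ satisfy, uniformly in $N\ge n$,
\[
\gamma_N[U_n]\ge\exp\big(-(C_0(\tau/\delta)^{d/s}+o(1))D_n\big).
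\]
\end{lemma}
\begin{proof}
Put $g_n=S_{\lceil D_n\rceil}f_0$. It is uniformly bounded and lies in $V_{N^\kappa}$ for large $n$. By \eqref{eq:SJ} and dominated convergence,
\[
\norm{g_n-f_0}_2=o(D_n^{-s/d})=o(\eps_n),\qquad\norm{g_n}_\Hbb^2\le\sum_{j\le CD_n}j\cdot j^{2s/d}\langle f_0,u_j\rangle^2=o(D_n).
\]
The Cameron--Martin formula, Anderson's inequality and \eqref{eq:smallball} give
\[
\Pro\big(\norm{\tau P_{N^\kappa}W-g_n}_\infty\le\delta\eps_n\big)\ge e^{-\norm{g_n}_\Hbb^2/(2\tau^2)}\,\Pro\big(\norm W_\infty\le\delta\eps_n/\tau\big)\ge e^{-(C_0(\tau/\delta)^{d/s}+o(1))D_n}.
\]
The remainder $W-P_{N^\kappa}W$ is independent of this event. Its supremum norm tends to zero almost surely, and its expected squared $L^2$ norm is $O(n^{-2s/d})=o(\eps_n^2)$. With probability at least $1/2$ it therefore has supremum norm at most $1$ and $L^2(\mu_0)$ norm at most $\delta\eps_n/2$. On the intersection of the two events, $W_N\in U_n$ for a suitable $K$ and large $n$.
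\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
Choose successively $\delta\in(0,1]$, $\tau\in(0,1/2]$ and $a\in(0,1]$ such that
\begin{equation}\label{eq:constants}
4\delta^2\le c_1/8,\qquad C_0(\tau/\delta)^{d/s}\le c_1/8,\qquad2(m+2)a\le c_1/8.
\end{equation}

\emph{Step 1: the prior.} Put
\[
w_N=e^{-(m+1)aD_N},\qquad Q_N=P_{N^\kappa}-P_{L_N},\qquad E_N=\{f:\norm{Q_Nf}_2\ge\varrho_N/2\}.
\]
By (H3) we have $L_N<N^\kappa$, so $Q_N$ is an orthogonal projection. Let $\phi$ be uniform on $\Phi_N$ and independent of $W_N$. Let $\nu_N$ be the law of $\phi+W_N$ restricted to $E_N$, without renormalisation. Its density with respect to $\Pi_0$ is
\[
\pi_N(f)=\frac{\mathbf 1_{E_N}(f)}{\#\Phi_N}\sum_{\phi\in\Phi_N}\prod_{j\le N^\kappa}q_{Z_j(\phi)}(Z_j(f)),\qquad q_z=\frac{d\NN(z,\tau^2)}{d\NN(0,1)}.
\]
We have $\sup q_z=\tau^{-1}e^{z^2/(2(1-\tau^2))}\le\tau^{-1}e^{z^2}$. Thus $\pi_N$ is a bounded function of $Z_1,\dots,Z_{N^\kappa}$.

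For a finite set $T$ of indices, let $\EE_T$ be conditional expectation under $\Pi_0$ given $(Z_j)_{j\in T}$. Dropping the indicator and using flatness, we get
\[
0\le\EE_T\pi_N\le\tau^{-m}e^{maD_N}\qquad(\#T\le m).
\]
For $m=0$ this holds without flatness. The part of order at most $m$ in the Hoeffding decomposition of $\pi_N$ is
\[
\bar\pi_N=\sum_{\substack{S\subset\{1,\dots,N^\kappa\}\\\#S\le m}}\ \sum_{S'\subset S}(-1)^{\#(S\setminus S')}\EE_{S'}\pi_N.
\]
The operator $\EE_T$ annihilates the term indexed by $S$ unless $S\subset T$. By M\"obius inversion, $\EE_T\bar\pi_N=\EE_T\pi_N$ whenever $\#T\le m$. Moreover
\[
w_N\sup|\bar\pi_N|\le\big(2(N^\kappa+1)/\tau\big)^me^{-aD_N},
\]
which is summable in $N$. After discarding finitely many $N$, we may assume $\sum_Nw_N(1+\sup|\bar\pi_N|)\le\eta\wedge\frac12$. Define
\[
\frac{d\Pi}{d\Pi_0}=1+\sum_Nw_N(\pi_N-\bar\pi_N).
\]
The series converges in $L^1(\Pi_0)$ and has norm at most $\eta$. Also
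\begin{equation}\label{eq:sandwich}
\frac12\Pi_0+\sum_Nw_N\nu_N\ \le\ \Pi\ \le\ \frac32\Pi_0+\sum_Nw_N\nu_N.
\end{equation}
Finally $\EE_T(d\Pi/d\Pi_0)=1$ for $\#T\le m$, including $T=\emptyset$. Hence $\Pi$ is an $m$-wise Gaussian probability measure, equivalent to $\Pi_0$ and within distance $\eta$ of it.

\emph{Step 2: the testing conditions.} Fix $f_0\in H_b^s$. Lemma \ref{lem:lower}, applied with both parameters equal to $1$, gives \eqref{PM} for $\Pi_0$. By \eqref{eq:sandwich} it holds for $\Pi$.

The process $W$ has the law of $W_N+\sqrt{1-\tau^2}P_{N^\kappa}W'$, with $W'$ an independent copy of $W$. By Anderson's inequality, $\gamma_N[B^c]\le\Pi_0[B^c]$ for every closed symmetric convex set $B$. Given $A>0$, a large enough integer $C$ satisfies
\begin{equation}\label{eq:weights}
\sum_{N>Cn}w_N\lesssim e^{-AD_n}.
\end{equation}
Put $\Psi_n=\{0\}\cup\bigcup_{N\le Cn}\Phi_N$. Then \eqref{eq:sandwich} yields, for every such $B$,
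\begin{equation}\label{eq:transfer}
\Pi[f\notin B+\Psi_n]\lesssim\Pi_0[B^c]+e^{-AD_n}.
\end{equation}
By (H1), $\ln\#\Psi_n\lesssim D_n$. In view of \eqref{eq:borell}, the sets $\FF_n=\mathcal B_n+\Psi_n$ verify \eqref{SE}. Lemma \ref{lem:standard}(c) gives \eqref{EC}.

\emph{Step 3: the denominator.} By (H3) there is $N_0$ such that
\begin{equation}\label{eq:Qf0}
\norm{Q_Nf_0}_2\le(1+L_N)^{-s/d}\norm{f_0}_{H^s}\le\varrho_N/4\qquad(N\ge N_0).
\end{equation}
Let $N$ be the power of two in $[n,2n)$, and take $U_n$ from Lemma \ref{lem:lower}. For $\phi\in\Phi_N$, $g\in U_n$ and large $n$,
\[
\norm{Q_N(\phi+g)}_2\ge\varrho_N-\varrho_N/4-\norm{g-f_0}_2\ge\varrho_N/2,
\]
since $\eps_n\le2\eps_N=o(\varrho_N)$. Thus $\phi+U_n\subset E_N$.

By (H2), with high probability some $\phi\in\Phi_N$ satisfies $|\phi(x_i)|\le1/n$ for all $i\le n$. For this $\phi$ and all $g\in U_n$,
\[
|\ln\Lambda_n(\phi+g)-\ln\Lambda_n(g)|\le\frac1n\sum_{i\le n}|\xi_i|+K+1,
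\]
which is at most $K+2$ with high probability. We now use Lemma \ref{lem:standard}(a) with $\zeta_n=2\delta\eps_n$, Lemma \ref{lem:lower}, (H1), the bound $D_N\le2D_n$ and \eqref{eq:constants}. With high probability,
\begin{equation}\label{eq:denominator}
\int\Lambda_nd\Pi\ge\frac{w_Ne^{-K-2}}{\#\Phi_N}\int_{U_n}\Lambda_nd\gamma_N\ge e^{-(3c_1/8+o(1))D_n}\ge e^{-c_1D_n/2}.
\end{equation}

\emph{Step 4: the numerator.} Take $C$ such that \eqref{eq:weights} holds with $A=c_1$. Fix $N_1\ge N_0$, and let $G_n$ be the set in the second statement of the theorem. By \eqref{eq:Qf0}, every $f\in E_N$ with $N\ge N_1$ satisfies $\norm{f-f_0}_2\ge\varrho_N/4$. Hence $\nu_N[G_n]=0$ for $N_1\le N\le Cn$. The finitely many densities $\pi_N$ with $N<N_1$ are bounded. Therefore \eqref{eq:sandwich} gives
\[
\int_{G_n}\Lambda_nd\Pi\lesssim\int\Lambda_nd\Pi_0+\sum_{N>Cn}w_N\int\Lambda_nd\nu_N.
\]
The first term is at most $e^{-c_1D_n}$ with high probability, by Lemma \ref{lem:upper}. The second has expectation $O(e^{-c_1D_n})$. Dividing by \eqref{eq:denominator} shows that $\Pi[G_n|\Xbb^n]\to0$ in probability, and hence in expectation.
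\end{proof}

\begin{lemma}\label{lem:wavelet}
Take the wavelet basis, $a\in(0,1]$ and $R_N\to\infty$. There is a hidden family with budget $a$ and size $\varrho_N\asymp R_N\eps_N$, such that every $\phi\in\Phi_N$ lies in $V_{\lceil CN/\ln N\rceil}$ and satisfies $\norm\phi_\infty\lesssim R_N$. It is flat if $R_N\le c\sqrt{D_N}(\ln N/N)^{s/d}$ for a small enough $c>0$.
\end{lemma}
\begin{proof}
Let $l$ be the first level whose supporting cubes have volume at most $\theta\ln N/N$, so that $2^{ld}\asymp N/\ln N$. Choose a set $I$ of indices of level $l$ whose wavelets have disjoint supports, with $\#I\asymp2^{ld}$. With $k=\lfloor aD_N/\ln N\rfloor$, let
\[
\Phi_N=\Big\{R_N2^{-ld/2}\sum_{j\in S}u_j:\ S\subset I,\ \#S=k\Big\}.
\]
For large $N$ we have $\Phi_N\subset V_{2^{(l+1)d}}\subset V_N$ and $\#\Phi_N\le N^k$, which gives (H1). Lemma \ref{lem:holes} gives (H2). Every $\phi\in\Phi_N$ is orthogonal to $V_{2^{ld}}$ and satisfies
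\[
\norm\phi_\infty\lesssim R_N,\qquad\norm\phi_2=R_N\sqrt{k2^{-ld}}\asymp R_N\eps_N.
\]
Since $2^{-ls}=o(\eps_N)$, (H3) holds with $L_N=2^{ld}$. Finally $|Z_j(\phi)|\lesssim R_N2^{ls}\asymp R_N(N/\ln N)^{s/d}$, which gives the condition for flatness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wavelet}]
Consider a sub-Gaussian series prior and $u\ge1$. By a union bound, with prior probability at least $1-4e^{-u}$ we have $Z_j^2\le v(u+2\ln j)$ for all $j$. On this event,
\begin{equation}\label{eq:tail}
\Ecal_J(f)_\infty\le\norm{f-P_Jf}_\infty\lesssim\sum_{l:\,2^{(l+1)d}>J}2^{-ls}\sqrt{u+l}\lesssim J^{-s/d}\sqrt{u+\ln J}.
\end{equation}
Take $J=J_n=\lfloor c_0n/\ln n\rfloor$ and $u=AD_n$. By Lemma \ref{lem:standard}(b), condition \eqref{eq:new} holds with $R_n=Cr_n/\eps_n$. The second part of Theorem \ref{thm:reduction} proves the first statement.

If $s\le s_2$, then $R_N=c\sqrt{D_N}(\ln N/N)^{s/d}$ tends to infinity. Lemma \ref{lem:wavelet} provides a flat hidden family with $\varrho_N\asymp r_N$, to which we apply Theorem \ref{thm:construction}. If $s>s_1$, then $r_N$ is a negative power of $N$ times a power of $\ln N$, so $\min_{N_1\le N\le Cn}\varrho_N\gtrsim r_n$. If $s\le s_1$, then $\varrho_N\to\infty$, and this minimum exceeds any given constant once $N_1$ is large.
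\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Apply Theorem \ref{thm:construction} with $m=0$ to the family of Lemma \ref{lem:wavelet}. The monotonicity assumptions give $R_n\le R_{Cn}\lesssim R_n$ and $\min_{N_1\le N\le Cn}\varrho_N\gtrsim R_n\eps_n$. This proves the three conditions and the last limit.

Let $J_n=\lfloor c_0n/\ln n\rfloor$ and $B=\{\Ecal_{J_n}(f)_\infty\le\eps_n\}$, a closed symmetric convex set. As $s>d/2$, we have $J_n^{-s/d}\sqrt{D_n}=o(\eps_n)$. By \eqref{eq:tail}, $\Pi_0[B^c]\le4e^{-AD_n}$ for every fixed $A$ and large $n$. By \eqref{eq:transfer} and Lemma \ref{lem:standard}(b), the complement of $B+\Psi_n$ is negligible. The elements of $\Psi_n$ have supremum norm $O(R_n)$, and they lie in $V_{\lceil C'n/\ln n\rceil}$ for some $C'\ge c_0$. The first two limits follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trig}]
\emph{The case $s>d/2$.} Fix $s'\in(d/2,s)$ and use the continuous version of $f_0$. We have $\norm f_{H^{s'}}^2=\sum_jj^{-1-2(s-s')/d}Z_j^2$, and the weights are summable. By Jensen's inequality, $\int\exp(c\norm f_{H^{s'}}^2)d\Pi\le2$ for some $c>0$. By Lemma \ref{lem:standard}(b), $\norm h_{H^{s'}}\lesssim\sqrt n\eps_n$ outside negligible sets.

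Let $J=\lfloor c_0n/\ln n\rfloor$. Chernoff's bound on a grid shows that, with high probability, every cube of side at most $J^{-1/d}$ contains at most $\ln^2n$ design points. Let $L\ge J$ and $g\in V_L$, and partition $\TT^d$ into cubes $Q$ of side $1/\lceil L^{1/d}\rceil$. Apply the rescaled Sobolev inequality on each cube, and then the bound $\norm{\partial^\beta g}_2\lesssim L^{|\beta|/d}\norm g_2$. This gives
\[
\sum_Q\sup_Qg^2\lesssim L\sum_{|\beta|\le d}L^{-2|\beta|/d}\norm{\partial^\beta g}_2^2\lesssim L\norm g_2^2.
\]
Hence $\norm g_n\lesssim\sqrt{L/n}\,(\ln n)\norm g_2$. Apply this to the blocks $(P_{2^{i+1}J}-P_{2^iJ})h$, $i\ge0$, whose $L^2$ norms are at most $(2^iJ)^{-s'/d}\norm h_{H^{s'}}$. Since $s'>d/2$, the Fourier series of $h$ converges uniformly and the bounds are summable in $i$. We obtain
\[
\norm{h-P_Jh}_n+\norm{h-P_Jh}_2\lesssim(\ln n)J^{-s'/d}\sqrt n\,\eps_n=o(\eps_n).
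\]
By Lemma \ref{lem:sampling}, $\Lnorm{P_Jh}\le\sqrt8\norm{P_Jh}_n\le\sqrt8\norm h_n+o(\eps_n)$. Together with \eqref{EC}, this proves the first statement.

\emph{Bumps.} Now let $s\le d/2$, and take $a$ from Theorem \ref{thm:construction}. Call a smooth function $\psi$ a bump of width $\delta$ if it is supported in a cube of side $2\delta<1$ and $\norm{\partial^\beta\psi}_\infty\le C\delta^{-|\beta|}$ for $|\beta|\le2d$. Integration by parts gives $|\langle\psi,u_j\rangle|\lesssim\delta^d\min\{1,(\delta^dj)^{-2}\}$. Since $\min\{1,x^{-2}\}\le x^{-1/2-s/d}$ for $x>0$, it follows that
\begin{equation}\label{eq:bump}
\sup_j|Z_j(\psi)|\lesssim\delta^{d/2-s},\qquad\norm{\psi-P_L\psi}_\infty\lesssim\delta^{-d}/L.
\end{equation}
Let $b_\omega$ be a bump of width $\omega$ equal to $1$ on a cube of side $\omega$, obtained by rescaling a fixed function.

\emph{The case $s=d/2$.} Define $\omega$ by $(2\omega)^d=\theta\ln N/N$. Choose a collection of translates of $b_\omega$ with disjoint supports, of cardinality $\asymp N/\ln N$. Put $H=c\sqrt{D_N}$, and let $\Phi_N$ consist of the functions $HP_{N^3}\psi$, where $\psi$ runs over these translates.

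Condition (H1) holds for large $N$. By \eqref{eq:bump}, the family is flat for small $c$, and $\norm{HP_{N^3}\psi-H\psi}_\infty\le1/N$ for large $N$. Lemma \ref{lem:holes} then gives (H2). With $L_N=\lceil D_N\rceil=\lceil\sqrt N\rceil$, every $\phi\in\Phi_N$ satisfies
\[
\norm\phi_2\ge H\omega^{d/2}-1/N,\qquad\norm{P_{L_N}\phi}_2\lesssim H\omega^d\sqrt{L_N}=o(H\omega^{d/2}).
\]
Thus (H3) holds with $\varrho_N=H\omega^{d/2}/2\asymp\eps_N\sqrt{\ln N}$, and Theorem \ref{thm:construction} gives the claim.

\emph{The case $s<d/2$.} Put
\[
\omega^d=\frac{\eps_N^2}{\ln^2N},\qquad k=\Big\lfloor\frac{D_N}{\ln^{3/2}N}\Big\rfloor,\qquad H=c\sqrt{D_N}\,\omega^{s-d/2}.
\]
Let $\delta=N^{-\kappa'}$. Since $d/2-s>0$, we can fix the integer $\kappa'$ so that, for large $N$,
\[
k\delta^{d/2-s}\le\omega^{d/2-s}\qquad\text{and}\qquad k(2\delta)^d\le\omega^d/2.
\]
Take a partition of unity $(\chi_i)$ of $\TT^d$ consisting of $\delta^{-d}$ translates of a bump of width $\delta$, with each point in at most $3^d$ supports. For a set $S$ of at most $k$ indices, define
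\[
\psi_S=b_\omega-\sum_{i\in S}b_\omega\chi_i,\qquad\text{and let}\qquad\Phi_N=\{HP_{N^\kappa}\psi_S:\#S\le k\}.
\]
Each $b_\omega\chi_i$ is a bump of width $\delta$. By \eqref{eq:bump}, $|Z_j(\psi_S)|\lesssim\omega^{d/2-s}+k\delta^{d/2-s}\le2\omega^{d/2-s}$, so the family is flat for small $c$. Again by \eqref{eq:bump}, we can fix $\kappa$ so large that $\norm{HP_{N^\kappa}\psi_S-H\psi_S}_\infty\le1/N$ for all $S$.

Condition (H1) holds because $\ln\#\Phi_N\le k\ln(1+\delta^{-d})=o(D_N)$. The expected number of design points in the support of $b_\omega$ is $O(N\omega^d)=o(k)$. With high probability, therefore, at most $k$ of the $\chi_i$ are non-zero at one of these points. If $S$ is the set of their indices, then $\psi_S$ vanishes at $x_1,\dots,x_N$. This gives (H2).

Finally, $\psi_S=1$ on a set of volume at least $\omega^d/2$. Hence, for large $N$, every $\phi\in\Phi_N$ satisfies
\[
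\norm\phi_2\ge\varrho_N:=H\omega^{d/2}/2\asymp\sqrt{D_N}\,\omega^s=N^{1/2-s/d}(\ln N)^{-2s/d}.
\]
This tends to infinity, so (H3) holds with $L_N=0$. Theorem \ref{thm:construction}, with $N_1$ arbitrarily large, completes the proof.
\end{proof}

\end{document}
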